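# Positive Definite Graph Covers and Undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract**

A local message-passing algorithm cannot tell a quadratic minimization problem from its graph covers. It is known that the 2-covers of a matrix decide whether *all* of its covers are positive definite. We ask whether *any* connected cover, other than the matrix itself, is positive definite. First, we show that the positive definite covers of a matrix can encode the finite-index subgroups of an arbitrary finitely presented group. We then consider the matrices $I+rA$, where $A$ is the adjacency matrix of a graph and $r$ is a fixed algebraic number. For these, we prove that the question is undecidable exactly when $0<r<r^*=0.49509\ldots$. Finally, we show that it is undecidable whether the marginal variances of a Gaussian model are shared by all of its positive definite covers.

## 1. Introduction

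When the nodes of a network run the same deterministic program and have no identifiers, a node and its copies in a graph cover produce the same output [1]. Ruozzi, Thaler, and Tatikonda [2] applied this principle to the min-sum algorithm for the problem

$$\min_x \frac12 x^T\Gamma x-h^Tx,$$

where $\Gamma$ is symmetric and positive definite. They proved that all covers of $\Gamma$ are positive definite if and only if all 2-covers are, and that this is the walk-summability condition of [3]. See also [4].

An algorithm for this problem is promised a positive definite input, so it is free to fail on indefinite covers. The covers that limit what it can compute are the positive definite ones. This raises the opposite question to that of [2]: does a given matrix have any such cover?

**Definition 1.1.** *A cover of a connected graph is **proper** if it is connected and has at least two sheets.*

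**Definition 1.2.** *The **proper cover problem at coupling** $r$ is to decide, given a connected graph $G$, whether $I+rA(H)$ is positive definite for some proper cover $H$ of $G$.*

Here $A(H)$ is the adjacency matrix. Let $\xi$ be the real root of $\xi^3=\xi+1$, and put

$$\lambda^*=\xi^{1/2}+\xi^{-1/2}=2.01980\ldots,\qquad r^*=1/\lambda^*=0.49509\ldots.$$

For every $r\in(0,r^*)$ and every finitely presented group, we will construct a graph whose connected positive definite covers correspond exactly to the conjugacy classes of finite-index subgroups of that group. For $r\ge r^*$, we will give a computable bound on the size of a smallest positive definite proper cover. With a theorem of Bridson and Wilton [5], these results determine for which algebraic $r$ the problem is decidable.

Earlier work on covers with controlled eigenvalues compares them with the universal cover [6], [7], [8]. For instance, suppose that $\Gamma$ is positive definite, its min-sum computation trees are uniformly positive definite, and its graph has two independent cycles. It then follows from [8] that most large covers are proper and positive definite. These existence results do not supply positive definite covers once the computation trees are indefinite. On the side of hardness, Carlson et al. [9] showed that it is NP-complete to decide whether a matrix has a positive semi-definite signing, which is a question about 2-covers. To our knowledge, the decision problem with an unrestricted number of sheets has not been considered.

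The constant $\lambda^*$ goes back to Hoffman [10]. Jiang and Polyanskii [11] proved that the graphs with smallest eigenvalue at least $-\lambda$ are described by finitely many forbidden induced subgraphs exactly when $\lambda<\lambda^*$. Our gadgets use ingredients from their construction of limit points of eigenvalues and from that of Shearer [12]. We need two further properties: control of a Schur complement at a fixed $\lambda$, and control of all covers of the gadget. Our decidability result rests on the classification theorems of [13], [14], and [15].

## 2. Preliminaries

We begin with the facts about covers and Schur complements that are used throughout.

### 2.1. Graph Covers

Graphs are finite and simple unless stated otherwise, and base graphs are connected.

**Definition 2.1.** *A **cover** of $G$ is a graph $H$ with a homomorphism $\phi:H\to G$ that maps the neighbors of each vertex $u$ bijectively onto the neighbors of $\phi(u)$. Every vertex of $G$ then has the same number $k$ of preimages, called its **copies**, and $H$ is a **$k$-cover**.*

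If $\Gamma$ is a symmetric matrix with graph $G$, its cover $\widetilde\Gamma$ has $\widetilde\Gamma_{uu'}=\Gamma_{\phi(u)\phi(u')}$ when $u,u'$ are equal or adjacent, and zeros elsewhere. Thus each edge $ij$ is replaced by a block $\Gamma_{ij}P_{ij}$, where $P_{ij}=P_{ji}^T$ is a permutation matrix.

A triangle of $G$ **lifts** to $H$ if its preimage is a disjoint union of triangles. Suppose that filling in some triangles of $G$ gives a complex with fundamental group $\Lambda$. By covering space theory, the connected $k$-covers to which these triangles lift correspond, up to isomorphism of covers, to the conjugacy classes of subgroups of index $k$ in $\Lambda$.

**Theorem 2.2** (Bridson and Wilton [5, Theorem A]). *No algorithm decides whether a finitely presented group has a proper subgroup of finite index.*

### 2.2. Pivots

For $r>0$ put $\lambda=1/r$, and call a graph $F$ **definite** if $\lambda I+A(F)$ is positive definite. Induced subgraphs of definite graphs are definite. When $\lambda>2$, as in the rest of this section, we write

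$$\lambda=q+1/q\quad\text{with } q>1,\qquad \kappa=\lambda-2=(q-1)^2/q.$$

To **eliminate** a set of vertices with a positive definite principal submatrix is to pass to the Schur complement. This preserves the numbers of negative and of zero eigenvalues. We write $J$ for an all-ones matrix.

**Definition 2.3.** *The **pivot** $s(F)$ of a definite rooted graph $F$ is the number left after eliminating all other vertices from $\lambda I+A(F)$. The **star join** of disjoint rooted graphs adds a new root adjacent to all the old roots. The **clique join** also makes the old roots pairwise adjacent.*

**Lemma 2.4.** *Let $F_1,\dots,F_m$ be definite rooted graphs with pivots $s_1,\dots,s_m$.*

1. *Their star join is definite with pivot $\lambda-\sum_i1/s_i$, provided this number is positive.*
2. *Suppose that no $s_i$ equals $1$, and put $W=\sum_i1/(s_i-1)$. Suppose that either all $s_i>1$, or exactly one $s_i<1$ and $1+W<0$. Then their clique join is definite with pivot $\lambda-1+1/(1+W)$, provided this number is positive.*

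*Proof.* Eliminate the non-root vertices of each $F_i$. The first claim is then immediate. In the second, the old roots carry the matrix $Q=\operatorname{diag}(s_i-1)+J$. It has at most one nonpositive eigenvalue, and its determinant $(1+W)\prod_i(s_i-1)$ is positive. Hence $Q$ is positive definite. The Sherman–Morrison formula gives $\mathbf 1^TQ^{-1}\mathbf 1=W/(1+W)$, and we subtract this from $\lambda$. □

For $m=1$ we call the join an **extension**. It replaces the pivot $s$ by $\eta(s)=\lambda-1/s$. The fixed points of $\eta$ are $q$ and $1/q$, and every orbit starting above $1/q$ converges monotonically to $q$. Also $\eta(s)\le s+\kappa$ for $s>0$. In particular, the pivots of paths rooted at an end decrease to $q$.

The **fork** is the tree consisting of a root, a pendant leaf, and a pendant path on two vertices. Its pivot is $s_0=\lambda-1/\lambda-\lambda/(\lambda^2-1)$. Writing $x=q^2$, we find

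$$s_0-\frac1q=\frac{q\,(x^3-x-1)}{(x+1)(x^2+x+1)}.\tag{1}$$

So $s_0>1/q$ when $\lambda>\lambda^*$, and $s_0=1/q$ when $\lambda=\lambda^*$. This identity will be used on both sides of the threshold.

## 3. Positive Definite Covers and Groups

**Example 3.1.** *Let $G$ be a triangle, as in the examples of [2]. Its proper covers are the cycles of length $3k$ with $k\ge2$. Their smallest eigenvalue is $-2$ for even $k$ and $-2\cos(\pi/3k)$ for odd $k$. At $r=.4$ all of them are positive definite, at $r=.5$ exactly those with odd $k$ are, and at $r=.6$ none is.*

In the last case, positive definiteness forces a triangle to lift. If we may choose the diagonal of the matrix, we can force an arbitrary system of relations in this way.

**Lemma 3.2.** *From a finite presentation of a group $\Lambda$, one can compute a connected graph $G_0$ on $n_0$ vertices and a positive rational diagonal matrix $D$ with the following property. The covers of $G_0$ divide into **flat** and non-flat covers, and:*

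1. *The connected flat $k$-covers correspond to the conjugacy classes of subgroups of index $k$ in $\Lambda$.*
2. *If $H_0$ is flat, then $\widetilde D+A(H_0)$ is positive semi-definite.*
3. *If $H_0$ is not flat, then $\widetilde D+A(H_0)$ has an eigenvalue at most $-n_0^{-2}$.*

*Proof.* Triangulate the presentation complex to obtain a finite connected simplicial complex $X$ of dimension at most two with fundamental group $\Lambda$. We may assume that $X$ has an edge. Let $\mathcal A$ be the set of its edges and triangles, and let $m$ be one more than the number of triangles. Give each triangle $\alpha$ the weight $c_\alpha=1/m$. Give an edge that lies in $j$ triangles the weight $1-j/m$. Then $1/m\le c_\alpha\le1$ for all $\alpha\in\mathcal A$, and

$$\sum_{\alpha\supseteq e}c_\alpha=1\quad\text{for every edge } e \text{ of } X.\tag{2}$$

Form $G_0$ from the graph of $X$ by adding, for each $\alpha\in\mathcal A$, a vertex $\alpha$ adjacent to the vertices of that simplex. Set

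$$D_{\alpha\alpha}=1/c_\alpha,\qquad D_{ii}=\sum_{\alpha\ni i}c_\alpha\quad(i\in V(X)).$$

Call a cover flat if all the triangles $\{\alpha,i,j\}$ with $i,j\in\alpha$ lift. Filling in these triangles gives $X$ with each triangle subdivided and a collapsible flap on each edge. This proves the first claim.

In any cover, the copies of the vertices in $\mathcal A$ form an independent set. Eliminate them. The resulting matrix $S$ has zero blocks on the diagonal and on the non-edges of $X$. On an edge $ij$ its block is

$$S_{ij}=P_{ij}-\sum_{\alpha\supseteq\{i,j\}}c_\alpha P_{i\alpha}P_{\alpha j}.$$

If the cover is flat, then $S=0$ by (2). This proves the second claim.

Otherwise, for some $\alpha$ and $i,j\in\alpha$, there are adjacent copies $u,u'$ of $i,j$ with no common neighbor above $\alpha$. By (2), $S_{uu'}\ge1/m$. Hence $x=e_u-e_{u'}$ satisfies $x^TSx\le-2/m$.

Extend $x$ to each copy of each $\alpha\in\mathcal A$ by $-c_\alpha$ times the sum of $x$ over its neighbors. The quadratic form of $\widetilde D+A(H_0)$ takes the value $x^TSx$ on this extension. At most $2|\mathcal A|$ new entries are nonzero, and each has absolute value at most one. The Rayleigh quotient is therefore at most $-1/(m(1+|\mathcal A|))\le-n_0^{-2}$. □

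## 4. Weak Uniform Coupling

The diagonal in Lemma 3.2 depends on the vertex and on the group. We now show that any single constant $\lambda>\lambda^*$ can replace it.

**Theorem 4.1.** *Let $\lambda>\lambda^*$, and let $\Lambda$ be a finitely presented group. There is a connected definite graph $G$ whose connected definite $k$-covers correspond, for every $k$, to the conjugacy classes of subgroups of index $k$ in $\Lambda$. Every other connected cover has an adjacency eigenvalue strictly below $-\lambda$. If $\lambda$ is algebraic, then $G$ can be computed from a presentation of $\Lambda$.*

We will replace each vertex of $G_0$ by two gadgets. A tuner sets the effective diagonal entry, and a splitter provides places to attach long paths. The paths play the role of the edges of $G_0$.

The gadgets depend on $\lambda$. We are in the **tree case** if $1/q+1/\lambda<1$, and in the **clique case** otherwise. The quantity $1/q+1/\lambda$ decreases with $\lambda$. It exceeds one at $\lambda=2.31$ and is less than one at $\lambda=7/3$. Hence:

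- In the tree case, $\lambda>2.31$ and $q>1.7$. We put $\bar s=q$.
- In the clique case, $\lambda<7/3$ and $q<2$, and the defining inequality reads $(q-1)(\lambda-1)\le1$. We put $\bar s=1/(\lambda-1)$.

### 4.1. Tuners

**Definition 4.2.** *In the tree case, a **tuner** is a definite rooted tree. In the clique case, a **tuner** is a definite rooted graph obtained from rooted trees of depth at least two by zero or more clique joins.*

**Lemma 4.3.** *If $\lambda>\lambda^*$, then the pivots of tuners are dense in $(0,\bar s)$.*

*Proof.* We use the density criterion of Lemma A.1 in both cases.

*The tree case.* Let $Y$ be the closure of the set of finite sums $\sum_i1/s(F_i)$, where the $F_i$ are tuners. A single vertex gives $1/\lambda\in Y$, and long paths give $1/q\in Y$. On $(1/q,\,1/q+1/\lambda)$, the map $\eta$ takes values in $(1/q,\lambda)$ and has derivative at least $(1/q+1/\lambda)^{-2}>1$. By star joins, $\eta(y)\in Y$ implies $y\in Y$. Lemma A.1 gives $[1/q,\infty)\subseteq Y$. One more star join gives pivots dense in $(0,\lambda-1/q)=(0,q)$.

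*The clique case.* Put $p=1/(q-1)$. Then $p>1$ and $1/\kappa=p^2+p$. We proceed in three steps.

- *Tuners with pivot above one.* Let $Y$ be the closure of the set of nonempty finite sums $\sum_i1/(s(F_i)-1)$, where the $F_i$ are tuners with $s(F_i)>1$. Long paths give $p\in Y$. By clique joins, $Y$ is mapped into itself by
$$f(W)=\frac1{\kappa+1/(1+W)}.$$
We have $f(p)=p$ and $0<f'\le(1+\kappa)^{-2}$ on $[0,\infty)$. Moreover, $f$ maps $(p,\infty)$ onto $(p,1/\kappa)$, which contains $(p,2p)$. Lemma A.1, applied to $f^{-1}$, gives $[p,\infty)\subseteq Y$.

- *A tree with pivot just below one.* We first find a definite tree of depth at least two with pivot in $(1/q,1)$. If $s_0<1$, the fork is such a tree by (1).

  Suppose that $s_0\ge1$. Since $s_0$ increases with $\lambda$ and is less than one at $\lambda=2.06$, we have $\lambda>2.06$. Hence $q-1/q=\sqrt{\lambda^2-4}>1/\lambda$. We may therefore extend the fork zero or more times, stopping at the first pivot $s>1/q+1/\lambda$. We claim that $s<1+1/\lambda$. If $s=s_0$, this holds because $s_0-1/\lambda$ increases with $\lambda$ and is less than one at $\lambda=7/3$. Otherwise $s\le1/q+1/\lambda+\kappa$, and $\kappa<1-1/q$ because $q<2$. Attaching a leaf to the root now gives the pivot $s-1/\lambda\in(1/q,1)$.

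  In either case, keep extending the tree as long as its pivot stays below one. The final tree $T$ satisfies $s(T)<1\le\eta(s(T))$. Thus $1/(1+\kappa)\le s(T)<1$, and so
$$\frac1{s(T)-1}\le-1-\frac1\kappa=-1-p-p^2.$$

- *Combining the two.* Take clique joins of $T$ with tuners whose pivots exceed one. By the first two steps, the resulting values of $1+W$ are dense in $(-p^2,0)$. Lemma 2.4 then gives tuners with pivots dense in $(0,\lambda-1-p^{-2})$. Finally, $(q-1)(1+\kappa)\le1$ gives
$$\lambda-1-p^{-2}=1-(q-1)\kappa\ \ge\ \frac1{1+\kappa}=\bar s.$$

□

### 4.2. Splitters

Let $\Delta\ge2$ be a power of two. A **splitter** $B$ has one input vertex $b$ and $\Delta$ vertices called ports. In the clique case, $B$ is the complete graph on these $\Delta+1$ vertices. In the tree case, $B$ is the complete binary tree with root $b$ and the ports as leaves, with two extra vertices inserted in every edge. In both cases, the automorphisms that fix $b$ act transitively on the ports.

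Let $I_{\rm port}$ be the diagonal projection onto the ports, and put

$$C=\lambda I+A(B)-q^{-1}I_{\rm port}.$$

**Lemma 4.4.** *The matrix $C$ is positive definite. The entry $\beta=(C^{-1})_{bb}$ lies in $(0,\bar s)$, and the entry $\gamma$ of $C^{-1}$ between $b$ and a port is nonzero.*

*Proof.* In the clique case, $C=J+\operatorname{diag}(\lambda-1,q-1,\dots,q-1)$ is positive definite. Solving $Cx=e_b$ gives

$$\frac1\beta=\lambda-\frac{\Delta}{q-1+\Delta}>\lambda-1,\qquad \gamma=-\frac{\beta}{q-1+\Delta}.$$

In the tree case, eliminate from the ports toward $b$. A port has pivot $q>0.8$. If a port or a branching vertex has pivot at least $0.8$, then the next two vertices have pivots at least $1.06$ and $1.36$. The next branching vertex then has pivot at least $2.31-2/1.36>0.8$. Hence $C$ is positive definite and $\beta\le1.25<q$. Up to sign, $\gamma$ is the product of the reciprocal pivots along the path from the port to $b$. □

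### 4.3. The Construction

*Proof of Theorem 4.1.* Take $G_0$ and $D$ from Lemma 3.2, and put $\delta=1/(4n_0^2)$. Choose $\Delta$ at least as large as the maximum degree of $G_0$. We will specify an even number $L\ge2$ and tuners $F_v$ below.

Replace each vertex $v$ of $G_0$ by a **site**, which consists of $F_v$, a splitter, and an edge from the root of $F_v$ to the input of the splitter. For each edge $vv'$ of $G_0$, join a port of site $v$ to a port of site $v'$ by a path with $L$ internal vertices, using each port at most once. Attach a pendant path on $L$ vertices to every unused port. Call the resulting graph $G$.

Say that a cover $H$ of $G$ **respects sites** if the preimage of each site is a disjoint union of copies of that site. Such a cover is obtained from a cover $H_0$ of $G_0$ by the same replacement rule. This gives a bijection between the covers of $G_0$ and the covers of $G$ that respect sites. It preserves connectedness and the number of sheets.

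*Covers that do not respect sites.* In the tree case the sites are trees, so there are no such covers. In the clique case every 2-connected component of a site is a clique. A cover that does not respect sites must therefore fail to lift some triangle in a site.

Every vertex of this triangle starts an induced path with two further vertices outside the maximal clique containing the triangle:

- From a port, follow the attached path.
- From the input of the splitter, enter the tuner.
- From an old root in a clique join, enter the graph of which it was the root. That graph has depth at least two.
- From the new root of a clique join, follow a shortest path toward a port.

The three paths leave the clique through different cut vertices of the site with these path vertices attached. Together with the triangle, they therefore form an induced subgraph of $G$. It follows that $H$ contains an induced cycle of length $3j$, with $j\ge2$, that carries a pendant two-vertex path at every vertex. Eliminating the pendant paths leaves the cycle with the diagonal entry

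$$\lambda-\frac{\lambda}{\lambda^2-1}<\frac73-\frac{21}{40}<1.81.$$

The smallest adjacency eigenvalue of the cycle is at most $-2\cos(\pi/9)<-1.87$. Thus $\lambda I+A(H)$ has a negative eigenvalue.

*Covers that respect sites.* Let $H$ come from $H_0$. Let $M_L$ be the matrix $\lambda I+A$ of a path on $L$ vertices, and put

$$g=(M_L^{-1})_{11},\qquad t=-(M_L^{-1})_{1L}=1/\det M_L.$$

The last equality holds because $L$ is even. As $L\to\infty$, $g$ increases to $1/q$ and $t$ decreases to zero.

Put $C_L=\lambda I+A(B)-gI_{\rm port}$, and fix a rational $\mu>0$ with $C\succeq\mu I$. Then $C_L\succeq\mu I$. Define $\beta_L$ and $\gamma_L$ from $C_L$ as in Lemma 4.4. They converge to $\beta$ and $\gamma$.

Eliminate all the paths and all the non-root vertices of the tuners. The splitters now carry the matrix

$$K=K_0+t\Pi,\qquad K_0=I\otimes C_L,$$

where $\Pi$ is the adjacency matrix of the matching between joined ports. If $t\le\mu/2$, then $K\succeq(\mu/2)I$ and

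$$K^{-1}=K_0^{-1}-tK_0^{-1}\Pi K_0^{-1}+t^2K_0^{-1}\Pi K^{-1}\Pi K_0^{-1}.$$

Eliminate the splitters as well. Only the roots of the tuners remain, and we index them by the vertices $u$ of $H_0$. Their matrix is

$$S=\operatorname{diag}\big(s(F_{\phi(u)})-\beta_L\big)+t\gamma_L^2A(H_0)-R,\qquad\|R\|\le2t^2/\mu^3.\tag{3}$$

The bound on $R$ is the same for all covers.

*Choice of the parameters.* Choose $L$ so that $t\le\mu/2$, so that $4t<\delta\mu^3\gamma_L^2$, and so that all the numbers

$$\sigma_v=\beta_L+t\gamma_L^2(D_{vv}+2\delta)$$

lie in $(0,\bar s)$. By Lemma 4.4, every large even $L$ will do. By Lemma 4.3, we can then choose tuners with $|s(F_v)-\sigma_v|<t\gamma_L^2\delta/2$. Now (3) gives

$$\Big\|\frac{S}{t\gamma_L^2}-\big(\widetilde D+A(H_0)+2\delta I\big)\Big\|<\delta.$$

By Lemma 3.2, $S$ is positive definite if $H_0$ is flat, and it has a negative eigenvalue otherwise. The definite covers of $G$ are therefore exactly those that come from flat covers of $G_0$. They include $G$ itself.

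If $\lambda$ is algebraic, every condition on $\mu$, $L$, and the tuners can be checked exactly. Since suitable choices exist, exhaustive search finds them. □

## 5. Strong Uniform Coupling

For $\lambda\le\lambda^*$, we show that a large definite proper cover can always be replaced by a small one.

**Theorem 5.1.** *Fix $\lambda$ with $0<\lambda\le\lambda^*$. There is a computable function $k(G)$ such that, if a connected graph $G$ has a definite proper cover, then it has one with at most $k(G)$ sheets.*

A **petal** is a pendant double edge. Let $Z$ be a simple graph with some petals attached. The **generalized line graph** $L(Z)$ has the edges of $Z$ as its vertices, and two of them are adjacent when they share exactly one endpoint. A **fork center** of a graph is a vertex adjacent both to a leaf and to a vertex of degree two whose other neighbor is a leaf. We use the following classification results.

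**Theorem 5.2.** *Let $H$ be a connected graph with smallest eigenvalue $\theta$.*

1. (Doob and Cvetković [13].) *If $H$ has more than $8$ vertices, then $\theta>-2$ implies that $H=L(Z)$, where $Z$ is a tree, a tree with one petal, or a unicyclic graph whose cycle is odd. Conversely, all such graphs $L(Z)$, of any size, have $\theta>-2$.*
2. (Cameron, Goethals, Seidel, and Shult [14].) *If $H$ has more than $36$ vertices and $\theta\ge-2$, then $H$ is a generalized line graph.*
3. (Acharya and Jiang [15, Theorem 3].) *There is a constant $N_0$ such that, if $H$ has more than $N_0$ vertices and $-\lambda^*<\theta<-2$, then $H$ has a fork center.*

The conclusion in [15] is that $H$ is an "augmented path extension." The last vertex of the path in such an extension is a fork center.

Throughout this section, $G$ has $n$ vertices. If $L(Z)$ is a connected cover of $G$, then any two edges at a vertex of $Z$ are at distance at most two in $L(Z)$. They therefore have different images in $G$. In particular, $Z$ has maximum degree at most $n$.

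**Lemma 5.3.** *If some proper cover of $G$ is a generalized line graph, then $G$ has a proper cover with smallest eigenvalue at least $-2$ and a computably bounded number of sheets.*

*Proof.* A **tile** is a positive semi-definite matrix $T$, indexed by a nonempty set $V_T\subseteq V(G)$, with diagonal entries in $\{1,2\}$ and other entries in $\{0,1\}$. There are finitely many tiles. To place a tile in a cover $H$ is to choose one copy of each $v\in V_T$ and regard $T$ as a matrix on these copies. A **tiling** writes $2I+A(H)$ as a sum of placed tiles. A tiled cover has smallest eigenvalue at least $-2$.

A proper cover $H=L(Z)$ has a tiling. For each vertex of $Z$ other than the tip of a petal, take the matrix

$$J+\sum_{\text{petals }\{x,y\}}(e_x-e_y)(e_x-e_y)^T$$

on the edges at that vertex, where the sum runs over the petals attached there.

The **type** of a vertex $u$ in a tiled cover is the pair $\tau=(v,\mathcal T)$, where $v=\phi(u)$ and $\mathcal T$ is the multiset of the one or two tiles placed on $u$. The rows $v$ of these tiles, padded with zeros, sum to row $v$ of $2I+A(G)$. We consider only types with this property. Let $x_T$ count the placed copies of $T$, and let $y_\tau$ count the vertices of type $\tau$. Then

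$$x_T=\sum_{\tau=(v,\mathcal T)}\operatorname{mult}_{\mathcal T}(T)\,y_\tau\qquad\text{for every tile } T \text{ and every } v\in V_T.\tag{4}$$

Conversely, take a nonzero solution of (4) in nonnegative integers. Create $y_\tau$ vertices of each type $\tau=(v,\mathcal T)$, and give each of them one slot for each member of $\mathcal T$. For every pair $(T,v)$, choose any bijection between the $x_T$ copies of $T$ and the $T$-slots above $v$. This places all the tiles. Their sum has diagonal $2$. In the row of a vertex above $v$, it has exactly one entry $1$ above each neighbor of $v$, and no other off-diagonal entries. Thus every choice of bijections gives a tiled cover of $G$.

The nonnegative integer solutions of (4) have a finite, computable generating set, namely a Hilbert basis [16]. Let $k_0$ be the largest number of sheets of a generator. Write the counts of $H$ as a sum of generators, and assemble each summand separately. The result $H'$ has the same counts as $H$, and each of its components has at most $k_0$ sheets. If one of the components is proper, we are done.

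Otherwise $H'$ is a disjoint union of copies of $G$. Since $H'$ and $H$ differ only in the bijections, we can pass from $H'$ to $H$ by exchanging the tiles in two slots at a time. Every intermediate graph is a tiled cover. An exchange affects only the components that contain the two slots. So the first proper component to appear has exactly two sheets. The required bound is $\max(k_0,2)$. □

**Lemma 5.4.** *If $G$ has a proper cover with smallest eigenvalue greater than $-2$, then it has one of computably bounded size.*

*Proof.* Put $N=n2^n$ and $M=(2N+2)(n^{N+1}+1)$. Let $H$ be such a cover with more than $M+n$ vertices, and write $H=L(Z)$ as in the first part of Theorem 5.2.

Define the core of $Z$ to be its odd cycle, or its petal, or an arbitrary vertex if $Z$ is a tree. The remaining edges form trees hanging from the core. Orient these edges away from the core, and orient the odd cycle cyclically. Label each oriented edge $e$ by $\phi(e)$ together with the set of images of the other edges at its tail. There are at most $N$ labels. The label also determines the images of the other edges at the head of $e$, since these are the remaining neighbors of $\phi(e)$.

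Suppose that a directed path begins and ends with two different edges $e,e'$ that have the same label. Replace it by a single edge with image $\phi(e)$, and discard everything that hangs from its interior vertices. Provided no loop or parallel edge is created, the generalized line graph of the result is again a connected cover of $G$. We apply this operation in one of two ways.

- If some hanging tree has depth greater than $N$, choose $e,e'$ among the last $N+1$ edges of a deepest branch. At most $n^{N+1}$ edges are lost.
- Otherwise each hanging tree has at most $n^{N+1}$ edges. Since $Z$ has more than $M$ edges, its core is a cycle of length at least $2N+3$. Choose $e,e'$ among the edges in positions $0,2,\dots,2N$ on the cycle. The new cycle is odd and has length at least three, and at most $M$ edges are lost.

The new graph is still of one of the three kinds in the first part of Theorem 5.2. It gives a smaller connected cover with more than $n$ vertices, which is therefore proper. So a smallest cover of the required kind has at most $M+n$ vertices. □

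*Proof of Theorem 5.1.* Let $H$ be a definite proper cover of $G$.

- ($\lambda<2$) There is a $j$ such that the path on $j$ vertices is not definite. Then $H$ has diameter less than $j$ and maximum degree less than $n$, so it has at most $n^j$ vertices.

- ($\lambda=2$) This is Lemma 5.4.

- ($2<\lambda\le\lambda^*$) We may assume that $H$ has more than $\max(36,N_0)$ vertices. If its smallest eigenvalue is at least $-2$, then it is a generalized line graph, and Lemma 5.3 supplies a definite proper cover of bounded size.

  Otherwise $H$ has a fork center $c$. Covering maps preserve degrees, so every copy of $\phi(c)$ is a fork center. As $H$ is proper, it has a second fork center $c'$. Both have degree at least three, since $H$ is not a path on four vertices. A shortest path from $c$ to $c'$, together with the two forks, is an induced tree. This tree is definite at $\lambda$, and hence also at $\lambda^*$.

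  Now eliminate at $\lambda^*$, starting from the fork at $c$. By (1), the pivot at $c$ is $1/q$. It remains $1/q$ at the interior vertices of the path, because $\eta(1/q)=1/q$. The final pivot, at $c'$, is $s_0-q=1/q-q<0$. This is a contradiction.

□

## 6. The Threshold

We can now answer the question posed in the introduction.

**Theorem 6.1.** *Let $r$ be a real algebraic number. The proper cover problem at coupling $r$ is undecidable if and only if $0<r<r^*$.*

*Proof.*

- ($r\le0$) All covers of $G$ have the same largest adjacency eigenvalue as $G$, since a positive eigenvector lifts to a positive eigenvector. So the answer is yes exactly when $I+rA(G)$ is positive definite and $G$ contains a cycle.
- ($0<r<r^*$) Theorem 4.1 reduces the problem of Theorem 2.2 to the proper cover problem.
- ($r\ge r^*$) By Theorem 5.1, it suffices to test the covers with at most $k(G)$ sheets.

□

For a fixed algebraic $r\in(0,r^*)$, we also obtain the following.

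1. If $I+rA(G)$ has a cover that is not positive definite, then it has one with two sheets [2]. In contrast, no computable function of $G$ bounds the number of sheets needed for a proper cover that is positive definite. Such a bound would make the problem decidable.
2. For every prime $k$, there is a graph with exactly one positive definite proper cover, and this cover has $k$ sheets. To see this, take $\Lambda=\mathbb Z/k$.
3. The problem remains undecidable under the promise that $I+rA(G)$ is positive definite and has either no positive definite proper covers or infinitely many. To see this, apply Theorem 4.1 to the free product $\Lambda*\Lambda$. If $\Lambda$ has no nontrivial finite quotient, then neither does $\Lambda*\Lambda$. If it has such a quotient $Q$, then $\Lambda*\Lambda$ maps onto the infinite residually finite group $Q*Q$.

### 6.1. Marginal Variances

The minimizer of a positive definite quadratic problem lifts to the minimizer on every positive definite cover [2]. The marginal variances $(\Gamma^{-1})_{vv}$ of the associated Gaussian distribution need not lift. If they differ on some positive definite cover, then no deterministic message-passing algorithm without identifiers computes them correctly on both inputs. We cannot test for this obstruction.

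**Theorem 6.2.** *No algorithm decides, given a rational positive definite matrix $\Gamma$, whether $(\widetilde\Gamma^{-1})_{uu}=(\Gamma^{-1})_{\phi(u)\phi(u)}$ for every vertex $u$ of every positive definite cover $\widetilde\Gamma$.*

*Proof.* Take $G_0$ and $D$ from Lemma 3.2, and choose a prime $\ell>n_0^{2n_0}$. Put $U=D+A(G_0)$ and $\Gamma=U+\ell^{-1}I$. The positive definite covers of $\Gamma$ are exactly the flat ones. If $\Lambda$ has no proper subgroup of finite index, then they are disjoint unions of copies of $G_0$, and the variances agree.

Otherwise, take a proper flat cover and a copy $u$ of a vertex $v$. Let $j$ be the least length of a closed walk at $v$ whose lift from $u$ is not closed. The closed walks of length at most $2n_0$ generate the fundamental group of $G_0$ at $v$, so $j\le2n_0$. The number $\nu$ of such walks of length $j$ therefore satisfies $0<\nu<\ell$. Expanding matrix powers as sums over walks, with diagonal entries acting as pauses, gives

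$$(U^i)_{vv}-(\widetilde U^i)_{uu}=\begin{cases}0&\text{if } i<j,\\ \nu&\text{if } i=j.\end{cases}$$

The denominators in $U$ are prime to $\ell$. We may therefore expand the inverses as geometric series modulo $\ell^{j+1}$:

$$\big((I+\ell U)^{-1}\big)_{vv}-\big((I+\ell\widetilde U)^{-1}\big)_{uu}\equiv(-\ell)^j\nu\not\equiv0\pmod{\ell^{j+1}}.$$

Since $\Gamma^{-1}=\ell(I+\ell U)^{-1}$, and likewise on the cover, the variances differ. The result now follows from Theorem 2.2. □

## A. A Density Criterion

This appendix proves the fact about expanding maps that was used twice in Lemma 4.3.

**Lemma A.1.** *Let $Y\subseteq[0,\infty)$ be a closed set that is closed under addition, and let $a,c\in Y$ with $c>0$. Let $\psi:(a,a+c)\to(a,\infty)$ be differentiable with $\psi'\ge\omega>1$. Suppose that $\psi(y)\in Y$ implies $y\in Y$. Then $[a,\infty)\subseteq Y$.*

*Proof.* Call a nonempty open interval in $(a,\infty)$ a gap if it is disjoint from $Y$. All the points $a+jc$, for integers $j\ge0$, lie in $Y$. So every gap lies in some interval $(a+jc,\,a+(j+1)c)$ and has length at most $c$.

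The translate of such a gap by $-jc$ is a gap in $(a,a+c)$, because $Y+c\subseteq Y$. The image of this translate under $\psi$ is again a gap, and it is at least $\omega$ times as long. Repeating this would give a gap longer than $c$. Hence there are no gaps, and the claim follows because $Y$ is closed. □
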